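# A SHARP INERTIAL THRESHOLD FOR SHRINKING PROJECTION ALGORITHMS IN FINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how inertial extrapolation affects the speed of the shrinking projection method in $\mathbb R^n$. The underlying step is assumed to be strongly quasi-nonexpansive and to satisfy a linear error bound. The two constants in these assumptions have a product $a\in(0,1)$, and we put
$$\Theta_*(a)=\frac{1-\sqrt{1-a}}{1+\sqrt{1-a}}.$$
If all inertial parameters lie in $[0,\Theta_*(a)]$, the error after $k$ steps is $O(\exp(-ck^{1/n}))$. This threshold is sharp for every $a$. For each constant parameter in $(\Theta_*(a),1)$ we construct a compact convex set in $\mathbb R^{20}$ and two distinct starting points for which the error is at least $ck^{-p}$, with a large fixed $p$. The step in this example is a relaxed metric projection, and without inertia the method converges linearly on the same data. The example applies to the accelerated extragradient algorithm of Arfat, Kumam, Khan and Sa Ngiamsunthorn with the inertial rule of their experiment.

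**Key Words and Phrases:** Shrinking projection method, inertial extrapolation, rate of convergence, error bound, fixed point problem.

**2020 Mathematics Subject Classification:** 47H09, 47J25, 65K05, 90C25.

## 1. Introduction

Let $\Gamma$ be a nonempty closed convex subset of $\mathbb R^n$, with metric projection $P_\Gamma$ and distance function $d(x)=\|x-P_\Gamma x\|$. Typically $\Gamma$ is the common solution set of several fixed point, equilibrium or null point problems. The shrinking projection method of Takahashi, Takeuchi and Kubota [17] approximates $P_\Gamma x_1$. It collects half-spaces containing $\Gamma$ and projects $x_1$ onto their intersection.

Inertial extrapolation goes back to Polyak [15] and was applied to monotone inclusions by Alvarez and Attouch [1]. Dong et al. [9] combined it with hybrid projections. Arfat et al. [2] used it in a shrinking extragradient algorithm for a fixed point problem, a pseudomonotone equilibrium problem and the split common null point problem of Byrne et al. [7]. Their iteration has the form
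$$b_k=x_k+\Theta_k(x_k-x_{k-1}),\quad C_{k+1}=\{z\in C_k:\|y_k-z\|\le\|b_k-z\|\},\quad x_{k+1}=P_{C_{k+1}}x_1,\tag{1.1}$$
where $y_k$ is computed from $b_k$. Their convergence theorem assumes
$$\sum_k\Theta_k\|x_k-x_{k-1}\|<\infty\tag{1.2}$$
and gives no rate. The evidence for acceleration is a one-dimensional experiment with
$$\Theta_k=\min\Big\{\frac1{k^2\|x_k-x_{k-1}\|},\ \frac12\Big\}.\tag{1.3}$$

We ask what inertia does to the rate of (1.1). The answer changes abruptly at a critical value. For the simplest step, $y_k=P_\Gamma b_k$, our results read as follows.

- If $0\le\Theta_k\le3-2\sqrt2\approx0.17$, then in every finite dimension the error decays faster than every power of $k$.
- If $\Theta_k\equiv\Theta\in(3-2\sqrt2,1)$, then for some $\Gamma\subset\mathbb R^{20}$ and some $x_0\ne x_1$ the error is at least $ck^{-p}$. Without inertia, the error on the same data is halved at every step.

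Theorems 3.1 and 4.1 give the general statements. Corollary 4.5 shows that the second alternative occurs for the algorithm of [2] with the rule (1.3).

Error bounds are known to give linear convergence of averaged iterations [6] and explicit rates for Halpern-type iterations [4]. Failures of acceleration for heavy-ball methods are studied in [10, 14]. Slow examples are known for regularized cutting-plane methods [18] and for Wolfe's nearest-point algorithm [8], but there the dimension grows. Here the dimension is fixed and inertia alone causes the slowdown.

The number $\Theta_*(a)$ is Nesterov's momentum coefficient for the condition number $1/(1-a)$ [12]. O'Donoghue and Candès [13] interpret it as the point of critical damping. To our knowledge, its role as a boundary between superpolynomial and polynomial convergence is new. Our upper bound uses volume as a potential, as in classical cutting-plane theory [11]. The example uses a Cantor-type configuration related to snowflake embeddings [3].

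## 2. Preliminaries

We use the standard properties of metric projections [5]. The first lemma combines the Karush–Kuhn–Tucker conditions with Carathéodory's theorem for cones.

**Lemma 2.1.** *Let $K=\{\phi_1\le0,\dots,\phi_m\le0\}\subset\mathbb R^n$, with each $\phi_j$ affine. A point $x\in K$ equals $P_K0$ if and only if*
$$x=-\sum_{j\in B}\mu_j\nabla\phi_j,\qquad\mu_j\ge0,\quad\phi_j(x)=0\quad(j\in B),$$
*for some index set $B$. One can take $|B|\le n$.*

**Lemma 2.2.** *Let $K\subset\mathbb R^n$ be a convex body and let $\phi$ be affine with $\|\nabla\phi\|=1$. If $|\phi|\le w$ on $K$ and $|\phi(x)|\ge5nw$, then $\operatorname{vol}\operatorname{conv}(K\cup\{x\})\ge2\operatorname{vol}K$.*

*Proof.* Some level set of $\phi$ meets $K$ in a set of $(n-1)$-dimensional volume at least $\operatorname{vol}K/(2w)$. The cone over this set with vertex $x$ has height at least $4nw$. □

## 3. Algorithm and convergence analysis

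**Algorithm 1** (inertial shrinking projection).

> **Initialization:** Choose $x_0,x_1\in\mathbb R^n$ and put $C_1=\mathbb R^n$.
>
> **Step 1.** Choose $\Theta_k\in[0,1)$. Compute $b_k=x_k+\Theta_k(x_k-x_{k-1})$ and a point $y_k$.
>
> **Step 2.** Put $C_{k+1}=\{z\in C_k:\|y_k-z\|\le\|b_k-z\|\}$ and $x_{k+1}=P_{C_{k+1}}x_1$.

We assume that there are constants $\rho,\lambda>0$, with $a:=\rho\lambda<1$, such that for all $k$:

- (H1) $\|y_k-z\|^2\le\|b_k-z\|^2-\rho\|y_k-b_k\|^2$ for all $z\in\Gamma$;
- (H2) $\|b_k-y_k\|\ge2\lambda\,d(b_k)$.

For $\Theta\in[0,1]$, the inequality $\Theta\le\Theta_*(a)$ is equivalent to $4\Theta\le a(1+\Theta)^2$.

**Theorem 3.1.** *Assume (H1), (H2) and $0\le\Theta_k\le\Theta_*(a)$ for all $k$. Let $\bar x=P_\Gamma x_1$. There is $c=c(n,\rho,\lambda)>0$ such that*
$$\|x_k-\bar x\|\le2\|x_1-\bar x\|\exp(-ck^{1/n}),\qquad k\ge1.$$
*In particular, (1.2) holds automatically.*

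**Remark 3.2.** (i) The model step is
$$y_k=ab_k+(1-a)(2P_\Gamma b_k-b_k).\tag{3.1}$$
It is a Mann step for a nonexpansive reflection, and it equals $P_\Gamma b_k$ when $a=\frac12$. It satisfies (H1) and (H2) with $\rho=a/(1-a)$ and $\lambda=1-a$.

(ii) In [2], $y_k$ results from an extragradient step followed by two Mann steps. Suppose that the extragradient inequality of [16] (Lemma 3.3 in [2]) holds at $b_k$, that the operators $S_k$ are quasi-nonexpansive, and that $\alpha_k\ge\alpha>0$ and $\beta_k\ge\beta>0$. Adding the three descent inequalities and applying Cauchy–Schwarz gives (H1) with, in the notation of [2],
$$\frac1\rho=\frac1{1-2\gamma d_1}+\frac1{1-2\gamma d_2}+\frac1\alpha+\frac1\beta.$$
Condition (H2) is an additional error bound.

Put $e_k=\frac12\|b_k-y_k\|$. Write the half-space added in Step 2 as $\{\phi_k\le0\}$, where $\phi_k$ is affine with unit gradient and $\phi_k(b_k)=e_k$. If $e_k=0$, take $\phi_k\equiv0$. Condition (H1) says that $\phi_k\le-\rho e_k$ on $\Gamma$. Hence $\Gamma\subset C_k$ and
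$$\phi_k+\rho e_k\le d\quad\text{on }\mathbb R^n.\tag{3.2}$$

The threshold enters through the next lemma.

**Lemma 3.3.** *Under the assumptions of Theorem 3.1, put $\Theta_*=\Theta_*(a)$ and $\varkappa=2/(1+\Theta_*)\in(1,2)$.*

1. *If $d(x_k)\le\varkappa d(b_k)$, then $d(x_{k+1})\le\varkappa d(b_{k+1})$.*
2. *If $d(x_k)>\varkappa d(b_k)$, then $d(x_k)\le\frac{2\Theta_*}{1+\Theta_*}d(x_{k-1})$.*

*Proof.* Convexity of $d$ gives
$$(1+\Theta_k)d(x_k)\le d(b_k)+\Theta_kd(x_{k-1}).\tag{3.3}$$
In case 2 this yields $(1+\Theta_k-1/\varkappa)d(x_k)\le\Theta_kd(x_{k-1})$. The claim follows because $\theta/(1+\theta-1/\varkappa)$ increases with $\theta$.

For case 1, write $\theta=\Theta_{k+1}$. If $x_{k+1}=x_k$, then $b_{k+1}=x_{k+1}$ and we are done. Otherwise the new constraint is active, so $\phi_k(x_{k+1})=0$. Applying (3.2) at $b_{k+1}$ and at $x_k$ gives
$$d(b_{k+1})\ge(1+\theta)\rho e_k-\theta d(x_k)\ge\big((1+\theta)a/\varkappa-\theta\big)d(x_k).$$
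By (3.3), it now suffices to have
$$\theta\le\big(\varkappa(1+\theta)-1\big)\big((1+\theta)a/\varkappa-\theta\big).$$
This is equivalent to $(1+\theta)a-\varkappa\theta-a/\varkappa\ge0$. The left side decreases with $\theta$ and vanishes at $\Theta_*$. □

*Proof of Theorem 3.1.* We may assume that $x_1=0$ and $\|\bar x\|=1$. Put $v_k=\|x_k\|^2\le1$ and $d_k=d(x_k)$. The constants $K_1,K_2,\dots$ depend only on $n,\rho,\lambda$.

**Step 1. Reduction to a counting problem.**

For $z\in C_k$ we have $\|z-x_k\|^2\le\|z\|^2-v_k$. Hence $(v_k)$ is nondecreasing, $d_k\le1$, and
$$\|x_l-\bar x\|^2\le1-v_k\le2d_k\qquad(l\ge k).$$
It therefore suffices to prove the following, where $L=\log(2/\epsilon)$: if $d_k\ge\epsilon>0$ for all $k\le K$, then $K\le(K_1L)^n$.

By Lemma 3.3, after discarding at most $K_2L$ initial indices we are left with an integer interval $I\subset[2,K]$ on which $e_k\ge\lambda d_k/2$. If $I\neq\emptyset$, then $\lambda\le1$ by (3.2). Let $j\in I$. From $e_j=(1+\Theta_j)\phi_j(x_j)-\Theta_j\phi_j(x_{j-1})$ we get
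$$\max\{|\phi_j(x_j)|,|\phi_j(x_{j-1})|\}\ge\lambda d_j/6.\tag{3.4}$$
From $e_j\le\|x_{j+1}-b_j\|\le\|x_{j+1}-x_j\|+\|x_j-x_{j-1}\|$ we get
$$v_{j+1}-v_{j-1}\ge\lambda^2\epsilon^2/8.\tag{3.5}$$

**Step 2. Ranks and renewals.**

By Lemma 2.1, for each $k$ there are a set $B_k\subset[1,k)$ with $|B_k|\le n$ and multipliers $\mu_j\ge0$ such that
$$\sum_{j\in B_k}\mu_j\phi_j(x)=\langle x_k,x_k-x\rangle\ge\tfrac12(v_k-\|x\|^2)\qquad(x\in\mathbb R^n).\tag{3.6}$$
Say that an interval $J\subset I$ with first element $k_0$ has *rank at most $r$* if, for each $k\in J$, at most $r$ elements of $B_k$ exceed $k_0$. Let $N_r$ be the largest cardinality of such an interval. Then $|I|\le N_n$. Also $N_0\le3$, since otherwise (3.6) with $k=k_0+3$ and $x=x_{k_0+1}$ would contradict (3.5).

Let $J$ have rank at most $r\ge1$. Define $k_{s+1}$ as the first $k\in J$ with $k\ge k_s+3$ and $B_k\cap(k_0,k_s]=\emptyset$. Let $k_T$ be the last index so defined. Each interval $[k_s+3,k_{s+1})$ has rank at most $r-1$, and so does the part of $J$ from $k_T+3$ on. Thus
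$$|J|\le(T+1)(N_{r-1}+3).$$
It remains to show that $T\le K_3L$. We may assume $T\ge2$.

**Step 3. Each renewal reduces a volume.**

For $1\le s\le T$ put
$$m_s=\min_{k_0<i<k_s}d_i,\qquad M_s=\max_{k_0<i<k_s}\frac{v_{k_s}-v_i}{d_i}.$$
The numbers $m_s$ are nonincreasing and lie in $[\epsilon,1]$. The numbers $M_s$ are nondecreasing and lie in $[\lambda^2\epsilon^2/8,1/\epsilon]$. Moreover $M_sm_s\le1$.

Use (3.6) with $k=k_s$ at the point $x_i$ that attains $M_s$. The terms with $j\le k_0$ are nonpositive, and $\phi_j(x_i)\le d_i$ for the others. Hence some $j\in B_{k_s}$ with $j>k_0$ has $\mu_j\ge M_s/(2n)$. By the definition of $k_s$, we have $k_{s-1}<j<k_s$.

Put $\omega=\lambda/(60n^2)$ and
$$D_s=\{x\in C_{k_s}:\|x\|^2\le v_{k_s}+\omega M_sm_s\}.$$
Let $\hat D_s$ be the closed $\omega\epsilon$-neighbourhood of $D_s$. On $D_s$ all terms on the left of (3.6) are nonpositive, so $|\phi_j|\le n\omega m_s$ there. Therefore $|\phi_j|\le2n\omega d_j$ on $\hat D_s$. By (3.4) and Lemma 2.2, the convex hull of $\hat D_s\cup\{x_{j-1},x_j\}$ has volume at least $2\operatorname{vol}\hat D_s$.

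For $s\ge2$ put
$$\delta_s=\frac{v_{k_s}-v_{k_{s-1}}}{M_sm_{s-1}},\qquad A_s=\frac{M_s}{M_{s-1}}\Big(1+\frac{\delta_s}\omega\Big)\ge1.$$
The set $D_s\cup\{x_{j-1},x_j\}$ lies in $C_{k_{s-1}}$, and on it $\|x\|^2\le v_{k_{s-1}}+A_s\omega M_{s-1}m_{s-1}$. By convexity it lies in the dilate of $D_{s-1}$ with centre $x_{k_{s-1}}$ and ratio $A_s$. Consequently
$$2\operatorname{vol}\hat D_s\le A_s^n\operatorname{vol}\hat D_{s-1}.$$

**Step 4. Summation.**

The set $\hat D_1$ lies in a ball of radius $2$, and $\hat D_T$ contains a ball of radius $\omega\epsilon$. Thus
$$(T-1)\log2\le n\log\frac2{\omega\epsilon}+n\log\frac{M_T}{M_1}+\frac n\omega\sum_{s=2}^T\delta_s.$$
Group the indices $s$ according to the pair $(\lfloor\log_2M_s\rfloor,\lfloor\log_2m_{s-1}\rfloor)$. By monotonicity there are at most $K_4L$ groups, and each is an interval $[s',s'']$. If $i$ attains $m_{s'-1}$, then
$$v_{k_{s''}}-v_{k_{s'-1}}\le v_{k_{s''}}-v_i\le M_{s''}m_{s'-1}.$$
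So each group contributes at most $4$ to $\sum\delta_s$. This gives $T\le K_3L$. □

## 4. An example above the threshold

**Theorem 4.1.** *Let $a\in(0,1)$ and $\Theta\in(\Theta_*(a),1)$. There are a compact convex set $\Gamma\subset\mathbb R^{20}$, points $x_0\ne x_1$ and constants $c,C,p>0$ with the following properties. Write $\bar x=P_\Gamma x_1$.*

1. *Algorithm 1 with the step (3.1) and $\Theta_k\equiv\Theta$ satisfies $ck^{-p}\le\|x_k-\bar x\|\le Ck^{-2}$ for all $k\ge1$.*
2. *With $\Theta_k\equiv0$ it satisfies $\|x_k-\bar x\|=a^{k-1}\|x_1-\bar x\|$.*

**Remark 4.2.** The condition $x_0\ne x_1$ is needed for the step (3.1), since otherwise the iterates stay on the segment $[x_1,\bar x]$. The exponent $p$ depends on $a$ and $\Theta$, and our construction makes it very large.

The idea is as follows. Above the threshold, the extrapolated point can overshoot and lie much closer to $\Gamma$ than the iterate. We use this to make the algorithm take about $M^2$ steps along a cone with $O(M)$ faces, all of which are earlier cuts. Along the way it creates about $M^2$ faces of a new cone, and the process repeats.

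Throughout this section, $O(\cdot)$ and $c>0$ denote constants that depend only on $a$ and $\Theta$.

A *probe* is a pair $(b,g)$, where $g$ is a nonconstant affine function with $g(b)>0$. Its *foot* is the projection of $b$ onto $\{g\le0\}$, and its *cut* is $\{g\le ag(b)\}$. If $g\le0$ on $\Gamma$ and the foot belongs to $\Gamma$, then the foot is $P_\Gamma b$. In that case the step (3.1) at $b$ adds exactly this cut. For affine $\phi$ with $\phi(b)>0$ we write
$$\phi^b=\phi+\tfrac a{1-a}\phi(b).$$
The probe $(b,\phi^b)$ has the cut $\{\phi\le0\}$.

**Lemma 4.3.** *Put $\pi_{-1}=\pi_0=1$, $\beta_m=(1+\Theta)\pi_m-\Theta\pi_{m-1}$ and $\pi_{m+1}=a\beta_m$. There is a least $m_*\ge1$ with $\beta_{m_*}\le0$. Moreover $\pi_0>\dots>\pi_{m_*}>0$, and $-1\le\beta_m\le\pi_m$ for $0\le m\le m_*$.*

*Proof.* As long as the $\beta_m$ are positive, so are the ratios $t_m=\pi_m/\pi_{m-1}$, and
$$t_m-t_{m+1}=t_m+a\Theta/t_m-a(1+\Theta)\ge2\sqrt{a\Theta}-a(1+\Theta)>0.$$
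This cannot hold for all $m$. The other assertions follow from $t_0=1$ and $t_1=a$. □

Write $\pi_*=\pi_{m_*}$ and $\beta_*=\beta_{m_*}$, and put $\vartheta=(\pi_*-\beta_*)/(1-\pi_*)>0$.

Suppose that $g$ is affine, $g(X)>0$ and $g(Y)=\beta_*g(X)$. The *sprint from $X$ to $Y$* is the following planned piece of trajectory.

- Its iterates are the points of $[X,Y]$ where $g=\pi_mg(X)$, for $0\le m\le m_*$.
- Starting from rest at $X$, its extrapolated points are those where $g=\beta_mg(X)$.
- For $m<m_*$ the extrapolated point is paired with $g$ to form a probe, whose cut is $\{g\le\pi_{m+1}g(X)\}$.

The last iterate is $X+(Y-X)/(1+\vartheta)$, and the last extrapolated point is $Y$.

The next lemma supplies the combinatorial data. Put $\mathbf e=(0,0,1,0,0,1)\in\mathbb R^6$ and $N(r)=64\cdot2^{2^r}$.

**Lemma 4.4.** *There are linear forms $\Omega_t$ on $\mathbb R^6$ and vectors $\chi_t$, $t\ge1$, with*
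$$\Omega_t(\mathbf e)=1,\qquad\Omega_t(\chi_t)=0,\qquad\Omega_s(\chi_t)\ge\tfrac12\quad(s\ne t),$$
*for which the following holds whenever $S_0$ is large enough.*

*Let $r\ge0$, $N=N(r)$ and $S=S_0^{2^r}$. There are*

- *numbers $0=\eta_0<\dots<\eta_N\le S$ with gaps at least $1/S$;*
- *vectors $u_0,\dots,u_N\in\mathbb R^6$ and linear forms $\Psi_1,\dots,\Psi_N$;*
- *numbers $\sigma_1,\dots,\sigma_N,B_1,\dots,B_{N+1}\in[1/S,S]$.*

*The number $N$ and the norms of $u_t,\Psi_t,\Omega_t,\chi_t$ for $t\le N$ are at most $S$, and:*

- (L1) *If $r=0$, all $u_t$ and $\Psi_t$ vanish. If $r\ge1$, each $\Psi_t$ is a sum of two forms $\Omega_s$ with $s\le N(r-1)$, both vanishing at $u_t$. Always $\Omega_s(u_t)\ge0$.*
- (L2) *$\eta_t-\eta_s-\Psi_s(u_t)\ge1/S$ for $1\le s<t\le N$.*
- (L3) *Put $G_s(\eta,u)=aB_s+\sigma_s(\eta_s-\eta+\Psi_s(u))$ for $s\le N$, and $G_{N+1}\equiv B_{N+1}$. For $1\le t\le N+1$, at the point $(\eta_{t-1},-\vartheta u_{t-1})$ we have $G_t=B_t$ and $G_s\le B_t-1/S$ for all $s\ne t$.*

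*Proof.* For $i\ge1$ let $\gamma_i=\Lambda^{\nu(i)}$, where $2^{\nu(i)}$ is the largest power of $2$ dividing $i$ and $\Lambda$ is a large integer. For $i\ge0$ put $\Sigma_i=\sum_{l\le i}\gamma_l$ and $Q_i=\sum_{l\le i}\gamma_l^2$. On $\mathbb R^3$ define
$$v_i=\big(1,\Sigma_i,\tfrac12(\Sigma_i^2-Q_i)\big),\qquad\omega_i(\xi)=\tfrac12(\Sigma_i^2+Q_i)\xi_1-\Sigma_i\xi_2+\xi_3.$$
Let $A(i,i')=\omega_i(v_{i'})=\frac12[(\Sigma_{i'}-\Sigma_i)^2+Q_i-Q_{i'}]$. For $i\le i'$,
$$A(i,i')=\sum_{i<l<l'\le i'}\gamma_l\gamma_{l'},\qquad A(i',i)=A(i,i')+Q_{i'}-Q_i.\tag{4.1}$$
Thus $A$ takes nonnegative integer values, and $A(i,i')=0$ exactly when $i'\in\{i,i+1\}$.

In any interval of positive integers, $\nu$ attains its maximum $m$ exactly once, and it takes the value $m-l$ at most $2^l$ times. So the sum of the $\gamma_i$ over the interval is at most $\Lambda^m/(1-2/\Lambda)$. For large $\Lambda$ this gives
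$$A(i,i')\le\tfrac\vartheta2(Q_{i'}-Q_i)\qquad(i\le i').\tag{4.2}$$

For $(u',u'')\in\mathbb R^3\times\mathbb R^3$ put $\Omega_{2i+1}(u',u'')=\omega_i(u')$ and $\Omega_{2i+2}(u',u'')=\omega_i(u'')$. Let $\chi_{2i+1}=(\frac12(v_i+v_{i+1}),(0,0,1))$, and let $\chi_{2i+2}$ have the same two blocks interchanged. These have the stated properties.

*The case $r=0$.* Take $\eta_t=(1-a)t$ and $B_t=\sigma_t=e^{-\eta_{t-1}}$. For $t\le N$, $G_t$ is the tangent to $e^{-\eta}$ at $\eta_{t-1}$. Strict convexity gives (L3) for large $S_0$.

*The case $r\ge1$.* Write $N=M^2$, so that $N(r-1)=8M$. Let $\operatorname{lo}(t)=t\bmod M$. Let $\operatorname{hi}(t)\le3M$ be the number of $i\in[1,t]$ congruent to $-1$, $0$ or $1$ modulo $M$. Put $\bar A=\max_{i,i'<M}A(i,i')$ and $V=(N+1+2/\vartheta)\bar A$. For $0\le t\le N$ define
$$u_t=(v_{\operatorname{lo}(t)},Vv_{\operatorname{hi}(t)}),\qquad\Psi_t=\Omega_{2\operatorname{lo}(t)+1}+\Omega_{2\operatorname{hi}(t)+2},\qquad R_t=\sum_{i=1}^t\Psi_i(u_{i-1}).$$
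Then (L1) holds. We claim that
$$\Psi_t(u_s)\ge R_t-R_s+1\quad(t\ge s+2),\qquad\Psi_s(u_t)\le\vartheta(R_t-R_s)\quad(t>s).\tag{4.3}$$

If $(s,t]$ contains no multiple of $M$, apply (4.1) and (4.2) to each block.

Suppose that it contains a multiple of $M$. Then $\operatorname{hi}(t)>\operatorname{hi}(s)$, so the second block contributes at least $V$ to $R_t-R_s$. The second inequality follows from (4.2) and $\bar A\le\vartheta V/2$. If $t\ge s+2$, the interval also contains a neighbour of that multiple, so $\operatorname{hi}(t)\ge\operatorname{hi}(s)+2$. By (4.1), the second block of $\Psi_t(u_s)$ then exceeds its contribution to $R_t-R_s$ by at least $V$. The first block contributes at most $N\bar A\le V-1$ to $R_t-R_s$. This proves (4.3).

Now put
$$\eta_t=\vartheta(R_t+t/N),\qquad\sigma_t=(1-a)N/\vartheta,\qquad B_1=\dots=B_N=1,\qquad B_{N+1}=(1+a)/2.$$
By (4.3), the left side of (L2) is at least $\vartheta/N$. Also $\eta_s-\eta_t-\vartheta\Psi_s(u_t)$ equals $\vartheta/N$ for $t=s-1$ and is nonpositive for all other $t$. This gives (L3). All sizes and inverse margins are bounded by a fixed power of $N$, hence by $S$ when $S_0$ is large. □

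*Proof of Theorem 4.1.* Put $q=a^{1/15}$, $\varepsilon_j=q^j$ and $h_j=\varepsilon_j^{15}=a^j$. Fix a large $S_0$, and then $j_0$ with $\varepsilon_{j_0}\le S_0^{-100}$.

We assign ranks $r_j$ to the indices $j\ge j_0$, and write $S_j=S_0^{2^{r_j}}$. Put $r_{j_0}=0$. Put $r_{j+1}=r_j+1$ if $\varepsilon_{j+1}\le S_j^{-200}$, and $r_{j+1}=0$ otherwise. Then
$$\varepsilon_j\le S_j^{-100}\qquad(j\ge j_0).\tag{4.4}$$

We shall plan a trajectory and its probes, define $\Gamma$ from their feet, and verify that the algorithm follows the plan.

**Step 1. The floors.**

Write points as $x=(z,\xi,\xi',\hat w)\in\mathbb R\times\mathbb R^2\times\mathbb R^2\times\mathbb R^{15}$. Put $x_1=0$ and $\bar x=(1,0,\dots,0)$. For $j\ge j_0-1$ define
$$s_j=(-1)^j\varepsilon_j^8,\qquad z_j=1-h_j+\kappa s_j^2,\qquad\tau_j=\big(z_j,(s_j,\varepsilon_j^9),(\varepsilon_j^9,\varepsilon_j^{10}),0\big),$$
and $F_j(x)=\langle\tau_j,\tau_j-x\rangle/z_j$. Here $\kappa$ solves
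$$\kappa+1+\tfrac a{1-a}\big(\kappa(1-q^{-16})+1+q^{-8}\big)=-\tfrac12q^{-8}.\tag{4.5}$$
The coefficient of $\kappa$ in this equation is $(1-q^{-1})/(1-a)\neq0$.

Let $\mathbf n_j$ be the unit vector orthogonal to $\tau_j$ with $\xi'=0$ and $\hat w=0$ whose $\xi$-component is a positive multiple of $(-\frac98(-1)^j\varepsilon_j,1)$. *Floor $j$* is the affine space
$$E_j=\tau_j+\mathbb R\mathbf n_j+(\{0\}\times\mathbb R^{15}).$$
On it $F_j=0$. Put
$$U_j=\{\tau_j+y\mathbf n_j+v:0\le y\le4\varepsilon_j^{10},\ \|v\|\le\varepsilon_j^{11}\}.$$
Choose $A_1,A_2$ so that $t^{10}-A_1t^9+A_2$ vanishes at $t=q$ and $t=1$, and set
$$l_j(x)=\xi_2'-A_1\varepsilon_j\xi_1'+A_2\varepsilon_j^{10}.$$
Then $l_j=0$ on $E_j\cup E_{j+1}$.

The polynomial just defined is strictly convex in $t^9$, so it is positive on $[0,\infty)\setminus[q,1]$. Likewise $t^9-\frac98t^8+\frac18$ is positive on $[0,\infty)\setminus\{1\}$. Evaluate both at $t=\varepsilon_i/\varepsilon_j$. For $x\in U_i$, with $\bar\varepsilon=\max\{\varepsilon_i,\varepsilon_j\}$, we obtain
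$$\langle\mathbf n_j,x\rangle\ge c\bar\varepsilon^9\ \ (i\ne j),\qquad l_j(x)\ge c\bar\varepsilon^{10}\ \ (i\ne j,j+1),\qquad|l_j(x)|=O(\bar\varepsilon^{10}).\tag{4.6}$$
Direct expansion gives
$$F_j(x)=z_j-z+s_j^2-s_js_i+O(\bar\varepsilon^{18}).$$

Each floor will have an *exit point* $\hat Y_j\in E_j\cap U_j$. We put $\hat Y_{j_0-1}=\tau_{j_0-1}$ and specify the others in Step 2. Define $f_{j+1}=F_{j+1}^{\hat Y_j}$. The last expansion and (4.5) give, for $x\in U_i$,
$$f_j(x)=1-z+\tfrac12q^8s_i^2-\tfrac12q^{-8}(s_j-s_{i+1})^2+O(\bar\varepsilon^{18}).$$
Since $|s_j-s_{i+1}|\ge c\bar\varepsilon^8$ for $j\ne i+1$, it follows that
$$F_j\le f_j\le f_{i+1}\quad\text{on }U_i,\text{ for all }j\ge j_0.\tag{4.7}$$
On $E_i\cap U_i$ we have $z=z_i+O(\varepsilon_i^{18})$. Therefore
$$F_j\le0\ \ (j\le i),\qquad0<F_{i+1}\le f_{i+1}=O(h_i)\qquad\text{on }E_i\cap U_i.\tag{4.8}$$

**Step 2. The plan on floor $j\ge j_0$.**

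We drop the index $j$ from $\varepsilon,h,S,\tau,F,\mathbf n$. Use the data of Lemma 4.4 with $r=r_j$, and put $H=hS^{30}$.

Split $\hat w=(\hat w^0,\hat w^1,\hat w^*)\in\mathbb R^6\times\mathbb R^6\times\mathbb R^3$. Introduce the local coordinates
$$\eta=\frac{\langle\mathbf n,x\rangle-\varepsilon^{10}}{\varepsilon^{13}},\qquad w=(u,u^+,u^*)=\varepsilon^{-12}\big(\hat w^{j\bmod2},\hat w^{(j+1)\bmod2},\hat w^*\big).$$
They are affine functions on all of $\mathbb R^{20}$. Write $[\eta,w]$ for the point of $E_j$ with these coordinates.

Put $o=-S^2\mathbf e$ if $r\ge1$, and $o=0$ if $r=0$. Define $w_0=(o-\vartheta u_0,\,0,\,S^{10}(1,0,0))$. For $1\le t\le N$ put $k_t=\chi_t-(q^{12}S^4+1)\mathbf e$ and
$$w_t=\Big(o+u_t,\ \frac{k_t}{1+\Theta},\ S^{10}(1,t,t^2)+(0,0,\alpha_t)\Big),\qquad\Delta_t=\Big(-u_t,\ -\frac{k_t}{1+\Theta},\ (t^2,-2t,1)\Big).$$
Here $\alpha_t=O(S^8)$ is chosen so that $\langle w_t,\Delta_t\rangle=0$. Note that $1\le\|\Delta_t\|=O(S^4)$.

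Let $X_t=[\eta_t,w_t]$ for $0\le t\le N$. Let $Y_0=X_0$, and let $Y_t=[\eta_t,w_t+(1+\vartheta)\Delta_t]$ for $t\ge1$. With $\delta_t=\varepsilon^{23}(1+\varepsilon^3\eta_t)$, put
$$L_t(x)=\frac{\langle X_t-\tau,x-X_t\rangle}{\delta_t}=\eta-\eta_t+\frac{\varepsilon\langle w_t,w-w_t\rangle}{1+\varepsilon^3\eta_t}.$$
Then $L_t=0$ on $[X_t,Y_t]$.

The *new walls* of floor $j$ are the affine functions
$$W_t=\Omega_t(u^+)+q^{12}S^4+S^2\varepsilon^{-12}l_j,\qquad1\le t\le N.$$
Its *old walls* $W_s^-$ are the new walls of floor $j-1$. Floor $j_0$ has none. If $r\ge1$, then $S_{j-1}^2=S$, so
$$q^{-12}W_s^-=\Omega_s(u-o)+S\varepsilon^{-12}l_{j-1}.\tag{4.9}$$
Let $\tilde\Psi_t$ be the sum of the two functions (4.9) that correspond to $\Psi_t$ in (L1). If $r=0$, put $\tilde\Psi_t=0$. In either case $\tilde\Psi_t=\Psi_t(u-o)$ on $E_j$.

For $1\le t\le N$ define the following functions, where the points $Z_t$ are specified in (c) below:
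$$\begin{aligned}
g^E&=F+HS^6\big(\beta_*|L_0(\tau)|-(1-\beta_*)L_0\big),\\
g_t^P&=\big(F+H\sigma_t(\tilde\Psi_t-L_t)\big)^{Y_{t-1}},\\
g_t^W&=\big(F_{j+1}-HS^{18}W_t\big)^{Z_t},\\
g_t^R&=F+HS^5\Big(1-(1-\pi_*)\frac{\langle\Delta_t,w\rangle}{\|\Delta_t\|^2}-L_t\Big),\\
g^X&=F+HB_{N+1}\big(1-\varepsilon^3(\eta-\eta_N)\big).
\end{aligned}$$
Step 3 shows that the two bracketed functions are positive at $Y_{t-1}$ and $Z_t$, respectively.

Call a step *null* if it leaves the iterate unchanged. The step after a null step starts from rest. The plan is as follows.

- **(a)** The iterate has just arrived at $\tau$. The next step is null. We assign no probe to it.
- **(b)** Sprint from $\tau$ to $Y_0$, using $g^E$.
- **(c)** For $t=1,\dots,N$, do three things. First, the probe $(Y_{t-1},g_t^P)$ moves the iterate to $X_t$. Second, the resulting extrapolated point is called $Z_t$, and the probe $(Z_t,g^W_t)$ gives a null step. Third, sprint from $X_t$ to $Y_t$, using $g_t^R$.
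- **(d)** Starting with the probe $(Y_N,g^X)$, make $m_*$ probes with $g^X$. The iterates are $[\eta_N+(1-\pi_m)\varepsilon^{-3},0]$ for $1\le m\le m_*$. The last resulting extrapolated point is $\hat Y_j$.
- **(e)** The probe $(\hat Y_j,f_{j+1})$ moves the iterate to $\tau_{j+1}$.

In (d), $g^X$ equals $HB_{N+1}$ on all of $[X_N,Y_N]$. Its values at the iterates and extrapolated points are therefore $\pi_mHB_{N+1}$ and $\beta_mHB_{N+1}$, as in a sprint.

To start, take $x_0=-\tau_{j_0-1}/\Theta$. Then $b_1=\hat Y_{j_0-1}$, and the first step is (e).

**Step 3. Each probe dominates the nearby functions.**

The *planned points* of floor $j$ are the iterates and extrapolated points in (b)–(d). They lie in $E_j\cap U_j$ and satisfy
$$\|w\|=O(S^{12}),\qquad\|u\|=O(S^2),\qquad-\varepsilon^{-3}\le\eta\le3\varepsilon^{-3}.$$
By (4.4), at these points
$$L_t=\eta-\eta_t+O(S^{-70}),\qquad g_t^P=H\big(G_t(\eta,u-o)+O(S^{-70})\big).\tag{4.10}$$
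Here (L3) shows that the bracket defining $g_t^P$ equals $H((1-a)B_t+O(S^{-70}))>0$ at $Y_{t-1}$. We record four more facts.

*(F1) New walls.* The iterate preceding $X_t$ has $u^+=0$. So $u^+(Z_t)=k_t$ and $W_s(Z_t)=\Omega_s(\chi_t)-1$. By (4.8), at planned points
$$g_s^W=HS^{18}\big(\tfrac a{1-a}-W_s\big)+O(h).$$
At every planned point other than the $Z_t$, we have $u^+=\mu k_t$ for some $t$ and some $\mu\in[-\vartheta,1/(1+\Theta)]$. There $W_s\ge cS^4$, and so $g_s^W<0$.

*(F2) Old walls.* The functions $g_s^W$ of floor $j-1$ equal $h_{j-1}S_{j-1}^{48}(O(1)-W_s^-)$ on $E_j$. If $r=0$, then $u=0$ at all planned points, and these functions are negative there. If $r\ge1$, they are $O(hS^{27})=O(HS^{-3})$ at planned points, by (4.9). They are negative where $u\in\{0,-\Theta o\}$, which includes all points produced in (d).

*(F3) Sprints.* On $[X_t,Y_t]$, for $t\ge0$ and $s\ne t$, we have
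$$\langle\Delta_s,w\rangle=S^{10}(s-t)^2+O(S^8).$$
Hence $g_s^R\le HS^5(1-cS^2+2S)<0$ there. Also $g_t^R(Y_t)\le0$. Finally $g^E\le0$ at $Y_0$ and at all later planned points, because the later ones have $\eta\ge1/S$.

*(F4) Exit.* At the points produced in (d) we have $\eta\ge c\varepsilon^{-3}$. All $g_s^P$ and $g_s^R$ are negative there.

Call a function *near* to floor $j$ if it is one of the five types defined in Step 2, or a function $g_s^W$ of floor $j-1$, or $f_{j+1}$. The table compares the function of each probe with all other near functions at the probe's point. It follows from (F1)–(F4), (4.8), (4.10) and (L3).

| Point | Own value | Upper bound for the others |
|---|---|---|
| probes in (b) | $\ge cHS^6\varepsilon^{-3}$ | $O(HS^5\varepsilon^{-3})$ |
| $Y_{t-1}$, $1\le t\le N+1$ | $H(B_t+O(S^{-70}))$ | $H(B_t-\frac1{2S})$ |
| $Z_t$ | $\frac1{1-a}HS^{18}+O(h)$ | $(\frac1{1-a}-\frac13)HS^{18}$ |
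| probes of the sprints in (c) | $\ge cHS^5$ | $O(HS^4)$ |
| probes in (d) after the first | $\ge cH/S$ | $O(h)$ |
| $\hat Y_j$ | $>0$ | $0$ |

The third row also uses the bounds $g^P_s,g^X\le O(HS^4)$ and $g_s^R\le O(HS^{17})$, valid at planned points with $\eta\ge0$.

Thus every probe $(b,g)$ on floor $j$ and every other near function $g'$ satisfy
$$g'(b)\le(1-S^{-3})g(b).\tag{4.11}$$

**Step 4. Functions from other floors.**

Let $x\in U_i$ and $\bar\varepsilon=\max\{\varepsilon_i,\varepsilon_j\}$. Let $g$ be one of the functions $g^E,g_t^P,g_t^R,g^X$ of floor $j$. Then $g-F_j$ is a positive multiple of
$$-\eta+O\big(\varepsilon^{-3}+S\|w\|+S\varepsilon^{-12}|l_{j-1}|\big).$$
The error term is $O(\bar\varepsilon^{10}\varepsilon^{-13})$, by (4.4), (4.6) and $\|\hat w\|\le\bar\varepsilon^{11}$. If $i\ne j$, then $\eta\ge c\bar\varepsilon^9\varepsilon^{-13}$ by (4.6). Hence
$$g\le F_j\quad\text{on }U_i,\qquad i\ne j.\tag{4.12}$$

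If $i\ne j,j+1$, then the term $S^2\varepsilon^{-12}l_j$ in $W_t$ dominates $\Omega_t(u^+)$, again by (4.6). So $W_t\ge q^{12}S^4$ and
$$g_t^W\le F_{j+1}\quad\text{on }U_i,\qquad i\ne j,j+1.\tag{4.13}$$

**Step 5. Definition of $\Gamma$.**

Let $\Gamma$ be the closed convex hull of the feet of all probes. We show that the function of every probe is nonpositive at every foot.

Let $(b,g)$ be a probe on floor $j$, with foot $b^\circ$. The definitions and (4.4) show that all near functions have gradient $-\bar x+O(\varepsilon)$. They also give $g(b)=O(S^{36}\varepsilon^{12})$, so $b^\circ\in U_j$. For a near function $g'\ne g$, (4.11) gives
$$g'(b^\circ)=g'(b)-g(b)(1+O(\varepsilon))\le0.$$
In particular $f_{j+1}(b^\circ)\le0$, whether or not $g=f_{j+1}$. By (4.7), all $f_i$ and $F_i$ are nonpositive at $b^\circ$. Then (4.12) and (4.13) cover all remaining functions. For the initial probe, the foot lies in $U_{j_0-1}$, and (4.7), (4.12) and (4.13) suffice.

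So $\Gamma$ is compact, and each probe describes the true step (3.1) at its point. The sets $U_j$ shrink to $\bar x$, so $\bar x\in\Gamma$. Since $f_j\to1-z$, we have $\Gamma\subset\{z\ge1\}$. Therefore $P_\Gamma x_1=\bar x$.

**Step 6. The algorithm follows the plan.**

We argue by induction on the steps. By Lemma 2.1, it is enough to check that each planned iterate satisfies all cuts made so far, and that it has nonnegative multipliers.

*The cut in (a).* The cut made at any point $b$ contains $\{x:d(x)\le a\,d(b)\}$. Let $b$ be the extrapolated point in (a).

For $j>j_0$, the preceding iterate lies in $U_{j-1}$. So $\langle\mathbf n_j,b\rangle\le-c\varepsilon^9$ by (4.6), while $\langle\mathbf n_j,\cdot\rangle\ge-\varepsilon^{11}$ on $\Gamma$. Hence $d(b)\ge c\varepsilon^9$. For $j=j_0$ we have $b=(1+\Theta)\tau$ and $d(b)\ge\Theta/2$.

All iterates from $\tau_j$ on lie in sets $U_i$ with $i\ge j$. Each such set meets $\Gamma$ and has diameter $O(\varepsilon^{10})$. So all these iterates satisfy this cut.

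*The other cuts.* Let $x$ be a planned iterate on floor $j$. It satisfies the cuts $F_i\le0$ for $i\le j$, by (4.8). By (4.12) and (4.13), it satisfies the remaining cuts from earlier floors, except possibly the old walls.

On $E_j$ the cuts of the old walls read $W_s^-\ge0$. They hold if $r=0$. If $r\ge1$, they read $\Omega_s(u-o)\ge0$, and there are three cases.

- In (b), $u=\mu(o-\vartheta u_0)$ with $0\le\mu\le1/(1+\vartheta)$. Since $\Omega_s(u_0)\le S^2$, we get $\Omega_s(u-o)\ge S^2(1-\mu-\mu\vartheta)\ge0$.
- In (c), $u-o\in[0,u_t]$, and (L1) applies.
- In (d), $u=0$.

Now consider the earlier cuts of floor $j$ itself.

- Those of $g^W_s$, and those of completed sprints, hold by (F1), (F3) and (F4).
- Those of the current sprint, or of (d), hold because $\pi_m$ decreases.
- The cut of $g_s^P$ reads $\Psi_s(u-o)\le L_s$. It holds with equality on $[X_s,Y_s]$. It holds at later iterates by (L2), (4.10) and (F4).

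This also shows that the steps called null are null.

*Multipliers.* We claim that
$$x-\tau=-\sum_i\mu_i\nabla(g_i-F),\qquad\mu_i\ge0,\qquad\sum_i\mu_i=O(\varepsilon),\tag{4.14}$$
where each $g_i$ has an existing cut with $x$ on its boundary. Since $\tau=-z_j\nabla F$, this gives
$$x=-\Big(z_j-\sum_i\mu_i\Big)\nabla F-\sum_i\mu_i\nabla g_i,$$
as Lemma 2.1 requires.

In (b), $x-\tau$ is a nonnegative multiple of $-\nabla(g^E-F)$, with coefficient $O(\varepsilon^8)$. In (d) the same holds with $g^X$ and coefficient $O(\varepsilon^5)$.

In (c), the function $-L_t$ is, up to an additive constant, a nonnegative combination of $g_t^P-F$ and, if $r\ge1$, of $g^W_s-F$ for the two old walls in $\tilde\Psi_t$. The coefficients are $O(1/h)$. These walls have been created, because their indices are at most $N(r-1)$. All these cuts are tight on $[X_t,Y_t]$.

An iterate in (c) has the form $x=[\eta_t,w_t+\mu\Delta_t]$ with $0\le\mu\le1$. For it,
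$$x-\tau=(\delta_t-\mu')\nabla L_t-\frac{\mu'}{HS^5}\nabla(g_t^R-F),\qquad\mu'=\frac{\mu\varepsilon^{24}\|\Delta_t\|^2}{1-\pi_*}<\delta_t.$$
If $\mu>0$, the latest cut of $g_t^R$ is tight at $x$. Since $\delta_t/h=O(\varepsilon^8)$, (4.14) follows.

**Step 7. Counting the iterations.**

If $x_k$ lies on floor $j$, then
$$c\varepsilon_j^8\le\|x_k-\bar x\|=O(\varepsilon_j^8).$$
Floor $i$ takes between $N(r_i)$ and $O(N(r_i))$ steps. By (4.4), $k=O(\varepsilon_j^{-1/100})$. This gives the upper bound in assertion 1.

Inequality (4.4) also gives $r_j=O(\log j)$. For large $j$, the index $i=j-r_j-1$ therefore satisfies $i\ge\max\{j_0,j/2\}$, and $r_{i+1}=0$. By the definition of the ranks,
$$S_i^{200}>\varepsilon_{i+1}^{-1}\ge\varepsilon_j^{-1/2}.$$
Since $N(r_i)\ge S_i^{1/\log_2S_0}$, we obtain
$$k\ge N(r_i)\ge\varepsilon_j^{-1/(400\log_2S_0)}.$$
This is the lower bound with $p=3200\log_2S_0$. The finitely many remaining $k$ are absorbed in the constant, because $x_k\ne\bar x$.

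Finally, $P_\Gamma(t\bar x)=\bar x$ for $t\le1$. With $\Theta_k\equiv0$, induction gives $x_k=(1-a^{k-1})\bar x$. This proves assertion 2. □

**Corollary 4.5.** *Consider Algorithm 1 of [2] in $\mathbb R^{20}$, with $g_i=0$, $S_k=Id$, $A_1=A_2=0$ and the rule (1.3). There are a compact convex constraint set $C$, starting points $x_0\ne x_1$ and constants $c,p>0$ such that (1.2) holds and*
$$\|x_k-P_Cx_1\|\ge ck^{-p}\qquad(k\ge1).$$
*With $\Theta_k\equiv0$, the error on the same data is $2^{1-k}\|x_1-P_Cx_1\|$.*

*Proof.* For these data the solution set is $C$, and $y_k=P_Cb_k$ whatever the other parameters are. This is (3.1) with $a=\frac12$, and $\Theta_*(\frac12)=3-2\sqrt2<\frac12$. Apply Theorem 4.1 with $\Theta=\frac12$.

Its upper bound gives $\|x_k-x_{k-1}\|=O(k^{-2})$, and hence (1.2). After shrinking the whole configuration by a constant factor, we have $\|x_k-x_{k-1}\|\le k^{-2}$ for all $k$. The rule (1.3) then returns $\frac12$ at every step. □

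## 5. Conclusions

Under (H1) and (H2), the largest bound on the inertial parameters that guarantees superpolynomial convergence in all finite dimensions, expressed in terms of $a=\rho\lambda$, is exactly $\Theta_*(a)$. Up to this value the summability condition (1.2) is automatic. Beyond it, (1.2) does not prevent inertia from turning linear convergence into polynomial convergence. Since $\Theta_*(a)\to0$ as $a\to0$, no positive constant parameter is safe for all values of $a$.

These are worst-case statements, and they do not rule out gains from inertia on particular problems. We have not determined the best exponent $p$ or the smallest dimension in which the slowdown occurs.
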